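\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\smallsection#1{\medskip\noindent\textbf{#1}.}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Og}{\mathscr O}
\newcommand{\Pg}{\mathscr P}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}

\title{Hankel-Norm Error Bounds for Bilinear Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
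We compare the outputs of two bilinear delay equations on Hilbert spaces, such as a model and its structure-preserving reduction, assuming exponentially stable semigroups and bounded bilinear Gramians. Becker and Richter estimated the $L^2$ error by the trace norm of the difference of the bilinear Hankel operators. We show that, apart from the $\mathscr H^\infty$ error of the linear parts, the operator norm suffices. For constant and normalized integral delays, the bilinear terms add at most $6\sqrt{e^E-1}$ times this norm to the $L^2$ gain of the error, where $E<\infty$ is the energy of the bilinear control. This is optimal up to the factor $6$. Time-varying delays with $\tau'\le 1-1/\Lambda$ cost a factor of order $1+\log\Lambda$, which cannot be avoided. Non-zero initial states and histories contribute an explicit additional term.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the error made when a bilinear delay equation
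\begin{equation}
\label{eq:sys}
\begin{split}
x'(t)&=Ax(t)+\sum_{i=1}^d v_i(t)N_i(D_ix)(t)+Bu(t),\qquad y(t)=Cx(t),\qquad t>0,\\
x(0)&=\Bin w,\qquad x(t)=f(t)\ \text{ for } t<0,
\end{split}
\end{equation}
on a separable Hilbert space $K$ is replaced by a second, usually much smaller, equation of the same form. Here $A$ generates a $C_0$-semigroup with $\norm{T(t)}\le Me^{-\omega t}$ for some $\omega>0$, the operators $N_i,B,\Bin,C$ are bounded, and $u,v$ are square integrable controls. The $D_i$ are delay operators, for instance
\begin{equation}
\label{eq:delays}
(Dx)(t)=x(t-\tau)\qquad\text{or}\qquad (Dx)(t)=\int_{-r}^0x(t+s)\varrho(s)\,ds,\quad \norm{\varrho}_{L^1}\le1 .
\end{equation}

The Gramians of the delay-free bilinear system factorize as $W^*W$ and $RR^*$, and $H=WR$ is the \emph{bilinear Hankel operator} of Becker and Hartmann \cite{BH}. Write $\Delta(\cdot)$ for the difference of a quantity between the two systems. Becker and Richter \cite[Theorem 1]{BR} bound the output error by\footnote{We quote the estimate reached in their proof. The printed statement has $\norm{u}_{L^\infty}$ outside the last maximum, which would make the bound quadratic in $u$ when $v=0$ and $w=0$.}
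\begin{equation}
\label{eq:BR}
\norm{\Delta(y)}_{L^2}\le4\norm{\Delta(H)}_{\TC}\Big(|w|\max\{1,\norm v_{L^\infty}\}+\max\{\norm u_{L^2},\norm v_{L^1}\norm u_{L^\infty}\}\Big).
\end{equation}
They assume $d=1$, a time-independent delay, finitely many inputs and outputs, zero history, $H^1$ controls on a finite interval with $\norm v_{L^2}\le1$, and $M\norm{N}<\sqrt{2\omega}$.

The trace norm in \eqref{eq:BR} is the sum of all singular values of $\Delta(H)$. It is inherited from the linear theory \cite{GCP}, where the largest singular value alone does not control the $L^2$ gain. We show that this obstruction is confined to the linear part of the system. For the delays \eqref{eq:delays}, \emph{all higher terms of the Volterra series together are controlled by the largest singular value}, with a constant that does not depend on any dimension, on the stability margin, or on the length of the delay.

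Several other error bounds are known for bilinear systems without delay. The supremum of the output error is estimated by the trace norm in \cite{BH} and by the $\mathscr H^2$ error in \cite{R21}. For balanced truncation with a different reachability Gramian, defined by a matrix inequality, Redmann \cite{R18,R20} proved $L^2$ bounds in terms of the sum of the discarded singular values. Redmann and Pontes Duff \cite{RP} added non-zero initial states. A factor $\exp(\norm v_{L^2}^2/2)$ already occurs in \cite{R20,R21,RP}. Structure-preserving methods with error bounds exist for linear delay systems \cite{NL} and for a class of nonlinear equations with time-varying delays \cite{WMB}. Recently, Wang, Su and Yang \cite{WSY} introduced Gramians and a truncation method for bilinear systems whose delay sits in the linear term. We are not aware of a published bound of the form \eqref{eq:gain} below, even without delay.

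Our main tool is a bilinear estimate, Proposition \ref{prop:bil}. Its proof cuts the time axis according to the mass of the input, an idea of Christ and Kiselev \cite{CK}, and does so for the state and the adjoint state at once. The way a logarithm arises from two competing estimates resembles the interpolation argument of Hadac, Herr and Koch \cite{HHK}.

\subsection{Outline of the article}
\begin{itemize}
\item Section \ref{sec:nutshell} explains how the bound is evaluated for matrices.
\item Section \ref{sec:delay} collects the properties of the delay operators.
\item Section \ref{sec:gram} defines the Gramians and the Hankel operator, and rewrites \eqref{eq:sys} as a linear system with an enlarged input.
\item Sections \ref{sec:proof1} and \ref{sec:proof2} prove Theorems \ref{theo:main} and \ref{theo:trace}.
\item Section \ref{sec:ex} contains the two examples that prove Theorem \ref{theo:sharp}.
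\end{itemize}

\subsection{Main results}

The two systems share the input space $\mathcal U$, the output space $\mathcal H$, the delays $D_i$, the controls $u,v$, and the coordinate vector $w$ of the initial state. All other data of the second system carry a tilde. We make two assumptions.

\begin{ass}[Delays]
\label{ass:delay}
We have $(D_ix)(t)=\int_{(-\infty,t]}x(s)\,\mu_{i,t}(ds)$ with signed measures $\mu_{i,t}$ that depend measurably on $t$ and have total variation at most one.
\end{ass}

The \emph{compression} of the delays is the least $\Lambda\ge1$ such that
\begin{equation}
\label{eq:Lambda}
\int_0^\infty|\mu_{i,t}|(S)\,dt\le\Lambda|S|\qquad\text{for all $i$ and all Borel sets }S\subset\mathbb R,
\end{equation}
and $\Lambda=\infty$ if there is no such number. Both delays in \eqref{eq:delays} have $\Lambda=1$. The time-varying delay $x(t-\tau(t))$ satisfies \eqref{eq:Lambda} if $\tau\ge0$ is locally Lipschitz with $\tau'\le1-1/\Lambda$.

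\begin{ass}[Stability]
\label{ass:gram}
The semigroup is exponentially stable, and the series that define the bilinear Gramians (Definition \ref{def:gram}) have bounded partial sums.
\end{ass}

This holds if $M^2\sum_i\norm{N_i}^2<2\omega$, and so under the hypothesis of \cite{BR}. Let
\[
(Gu)(t):=\int_0^tCT(t-s)Bu(s)\,ds
\]
be the linear part of the system. The norm $\norm{\Delta(G)}$ on $L^2$ is the usual $\mathscr H^\infty$ distance between $C(s-A)^{-1}B$ and $\tilde C(s-\tilde A)^{-1}\tilde B$. Square integrable histories $f,\tilde f$ enter through
\[
\eta^2:=\sum_{i=1}^d\int_{-\infty}^0\norm{WN_if(s)-\tilde W\tilde N_i\tilde f(s)}^2\,ds .
\]

\begin{theo}[Hankel-norm error bound]
\label{theo:main}
Let two systems \eqref{eq:sys} satisfy Assumptions \ref{ass:delay} and \ref{ass:gram} with $\Lambda<\infty$, and put $c_\Lambda:=6+2\lceil\log_4\Lambda\rceil$. Let $u\in L^2((0,\infty),\mathcal U)$, $v\in L^2((0,\infty),\mathbb R^d)$ and $E:=\norm v_{L^2}^2$. Then
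\begin{equation}
\label{eq:main}
\begin{split}
\norm{\Delta(y)-\Delta(G)u}_{L^2}&\le c_\Lambda\sqrt{e^E-1}\,\norm{\Delta(H)}\,\norm u_{L^2}\\
&\quad+e^{\Lambda E/2}\big(\norm{\Delta(H)}^2|w|^2+\eta^2\big)^{1/2}.
\end{split}
\end{equation}
For zero initial states and histories and every fixed $v$,
\begin{equation}
\label{eq:gain}
\norm{\Delta(G)}\le\sup_{u\ne0}\frac{\norm{\Delta(y)}_{L^2}}{\norm u_{L^2}}\le\norm{\Delta(G)}+c_\Lambda\sqrt{e^E-1}\,\norm{\Delta(H)}.
\end{equation}
\end{theo}

The controls need not be small, bounded or integrable, and $\Delta(H)$ need not be compact. Under the hypotheses of \eqref{eq:BR}, Theorem \ref{theo:main} gives
\begin{equation}
\label{eq:compare}
\norm{\Delta(y)}_{L^2}\le\big(\norm{\Delta(G)}+8\norm{\Delta(H)}\big)\norm u_{L^2}+\sqrt e\,\norm{\Delta(H)}\,|w|.
\end{equation}
The gain over \eqref{eq:BR} can be arbitrarily large. For instance, passing to $m$ parallel copies of both systems, driven by the same $v$, multiplies $\norm{\Delta(H)}_{\TC}$ by $m$ and changes neither $\norm{\Delta(G)}$ nor $\norm{\Delta(H)}$.

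If one keeps the trace norm, the response to $u$ can be estimated without any condition on the compression.

\begin{theo}[Trace-norm bound for arbitrary delays]
\label{theo:trace}
Let two systems satisfy Assumptions \ref{ass:delay} and \ref{ass:gram}, where $\Lambda=\infty$ is allowed, and let $\Delta(H)$ be of trace class. For zero initial states and histories, and $u,v,E$ as above,
\[
\norm{\Delta(y)}_{L^2}\le2e^{E/2}\norm{\Delta(H)}_{\TC}\norm u_{L^2}.
\]
If $\Lambda<\infty$, general initial data add the last term of \eqref{eq:main} to the right-hand side.
\end{theo}

Since $2\sqrt e<4$, this contains \eqref{eq:BR}. Finally, \eqref{eq:gain} has the right dependence on both $E$ and $\Lambda$. To see this it suffices to take the second system to be zero.

\begin{theo}[Sharpness]
\label{theo:sharp}
Let $E>0$. In each of the following cases there are a system on an infinite-dimensional state space, with scalar input and output, $G=0$ and $\Bin=0$, that satisfies Assumption \ref{ass:gram}, and controls $u,v$ with $\norm v_{L^2}^2=E$, such that for zero initial data
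\[
\norm y_{L^2}>\theta\sqrt{e^E-1}\,\norm H\,\norm u_{L^2}.
\]
\begin{enumerate}
\item[(i)] The number $\theta\in(0,1)$ is arbitrary, $d=1$, and the delay is any prescribed constant $\tau\ge0$.
\item[(ii)] The number $\Lambda\in[1,\infty)$ is arbitrary, $\theta=c\,(1+\log\Lambda)$ with an absolute constant $c>0$, $d\le2$, and the delays are suitable point delays with $\tau_i'\le1-1/\Lambda$.
\end{enumerate}
\end{theo}

Like \eqref{eq:BR}, our bounds are a posteriori estimates, valid for any reduction method that keeps the form \eqref{eq:sys} and Assumption \ref{ass:gram}. We do not estimate $\norm{\Delta(H)}$ by the discarded singular values, and we do not treat the stochastic equations of \cite{BR}.

\subsection*{Notation}
Hilbert spaces are separable and complex. Real systems are covered by complexification. The symbols $\norm\cdot$ and $\norm\cdot_{\TC}$ denote the operator and the trace norm, and $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. Unless an interval is indicated, $L^2$ norms are taken over $(0,\infty)$. Inputs and histories are extended by zero outside the intervals on which they are given. We put $E(t):=\int_0^t|v(s)|^2\,ds$.

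\section{The error bound in a nutshell}
\label{sec:nutshell}

As in \cite{BH,BR}, the difference $\Delta(y)$ is the output of the \emph{error system}
\begin{equation}
\label{eq:errsys}
\begin{gathered}
\widehat A=\begin{pmatrix}A&0\\0&\tilde A\end{pmatrix},\qquad
\widehat N_i=\begin{pmatrix}N_i&0\\0&\tilde N_i\end{pmatrix},\qquad
\widehat C=(C,-\tilde C),\\
\widehat B=\begin{pmatrix}B\\ \tilde B\end{pmatrix},\qquad
\widehat B_{\mathrm{in}}=\begin{pmatrix}\Bin\\ \tilde B_{\mathrm{in}}\end{pmatrix},\qquad
\widehat f=\begin{pmatrix}f\\ \tilde f\end{pmatrix}.
\end{gathered}
\end{equation}
In finite dimensions one computes the minimal positive semidefinite solutions of
\begin{align*}
\widehat AX+X\widehat A^*+\sum_i\widehat N_iX\widehat N_i^*+\widehat B\widehat B^*+\widehat B_{\mathrm{in}}\widehat B_{\mathrm{in}}^*&=0,\\
\widehat A^*Y+Y\widehat A+\sum_i\widehat N_i^*Y\widehat N_i+\widehat C^*\widehat C&=0 .
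\end{align*}
Then
\[
\norm{\Delta(H)}^2=\lambda_{\max}\big(Y(X+\widehat B_{\mathrm{in}}\widehat B_{\mathrm{in}}^*)\big),\qquad
\eta^2=\sum_i\int_{-\infty}^0\langle Y\widehat N_i\widehat f(s),\widehat N_i\widehat f(s)\rangle\,ds .
\]
The matrix equations are those needed for \eqref{eq:BR}, and they do not involve the delays. In place of a full singular value decomposition, Theorem \ref{theo:main} requires one eigenvalue and the $\mathscr H^\infty$ norm of the delay-free linear system $(\widehat A,\widehat B,\widehat C)$.

\section{Delay equations}
\label{sec:delay}

The operators $D_i$ act on Borel functions with values in any Hilbert space, and they commute with bounded operators applied pointwise. They satisfy
\begin{align}
\norm{(D_iz)(t)}&\le\sup_{s\le t}\norm{z(s)},\label{eq:D1}\\
\int_0^t\norm{(D_iz)(s)}^2\,ds&\le\Lambda\int_{-\infty}^t\norm{z(s)}^2\,ds\qquad\text{if }\Lambda<\infty.\label{eq:D2}
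\end{align}
The first estimate is immediate. For the second, the Cauchy--Schwarz inequality gives $\norm{(D_iz)(s)}^2\le\int\norm z^2\,d|\mu_{i,s}|$, and we integrate this using \eqref{eq:Lambda}.

If $\Lambda=\infty$ we only consider $f=0$. A solution of \eqref{eq:sys} is a function that equals $f$ for $t<0$, is continuous on $[0,\infty)$, and satisfies
\begin{equation}
\label{eq:mild}
x(t)=T(t)\Bin w+\int_0^tT(t-s)\Big(\sum_iv_i(s)N_i(D_ix)(s)+Bu(s)\Big)ds .
\end{equation}
By \eqref{eq:D2}, the history contributes an integrable function to the sum. By \eqref{eq:D1}, the rest of the sum is at most a constant times $|v(s)|\sup_{[0,s]}\norm x$. Picard iteration therefore yields a unique solution on every bounded interval. For fixed $v$ it depends linearly on $(u,w,f)$.

\section{Bilinear Gramians for delay systems}
\label{sec:gram}

We use the objects of \cite{BH} and \cite[Section 4]{BR}. Integrals and series of operators are understood in the strong sense.

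\begin{defi}[Gramians]
\label{def:gram}
Let $\Og:=\sum_{n\ge0}\Og_n$ and $\Pg:=\sum_{n\ge0}\Pg_n$, where
\begin{align*}
\Og_0&:=\int_0^\infty T(t)^*C^*CT(t)\,dt,&\Og_{n+1}&:=\sum_i\int_0^\infty T(t)^*N_i^*\Og_nN_iT(t)\,dt,\\
\Pg_0&:=\int_0^\infty T(t)BB^*T(t)^*\,dt,&\Pg_{n+1}&:=\sum_i\int_0^\infty T(t)N_i\Pg_nN_i^*T(t)^*\,dt .
\end{align*}
The operator $\Pg_{\mathrm{in}}$ is defined like $\Pg$, with $\Bin$ in place of $B$.
\end{defi}

\begin{defi}[Hankel operator]
For $z\in K$, let $Wz$ be the family of all functions
\[
(t_0,\dots,t_n)\mapsto CT(t_0)N_{i_1}T(t_1)\cdots N_{i_n}T(t_n)z,\qquad n\ge0,\quad 1\le i_1,\dots,i_n\le d,
\]
regarded as an element of the orthogonal sum of the spaces $L^2((0,\infty)^{n+1},\mathcal H)$. Let $R^*z$ consist of the corresponding families for $(T^*,N_i^*,B^*)$ and $(T^*,N_i^*,\Bin^*)$, together with the vector $\Bin^*z$. The Hankel operator is $H:=WR$.
\end{defi}

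Thus $W^*W=\Og$ and $RR^*=\Pg+\Pg_{\mathrm{in}}+\Bin\Bin^*$. Restricting $H$ to the first and to the last summand of its domain, and using polar decompositions, we obtain
\begin{equation}
\label{eq:sigma}
\sigma:=\norm{\Og^{1/2}\Pg^{1/2}}\le\norm H,\qquad\norm{\Og^{1/2}\Pg^{1/2}}_{\TC}\le\norm H_{\TC},\qquad\norm{\Og^{1/2}\Bin}\le\norm H .
\end{equation}
For the error system \eqref{eq:errsys} we have $\widehat W=(W,-\tilde W)$ and $\widehat R^*=(R^*,\tilde R^*)$. It therefore satisfies Assumption \ref{ass:gram}, its Hankel operator is $\Delta(H)$, and its linear part is $\Delta(G)$. \emph{It is thus enough to prove Theorems \ref{theo:main} and \ref{theo:trace} for a single system}, with $\Delta$ omitted and $\eta^2=\sum_i\int_{-\infty}^0\norm{\Og^{1/2}N_if}^2$.

\subsection{An auxiliary linear system}
The bilinear Gramians are the ordinary Gramians of a linear system. Define $\bB:\mathcal U\oplus K^d\to K$ and $\bC:K\to\mathcal H\oplus K^d$ by
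\[
\bB(u,\xi_1,\dots,\xi_d):=Bu+\sum_iN_i\Pg^{1/2}\xi_i,\qquad\bC z:=(Cz,\Og^{1/2}N_1z,\dots,\Og^{1/2}N_dz).
\]
Summing the recursions in Definition \ref{def:gram} gives
\begin{equation}
\label{eq:lingram}
\Pg=\int_0^\infty T(t)\bB\bB^*T(t)^*\,dt,\qquad\Og=\int_0^\infty T(t)^*\bC^*\bC T(t)\,dt .
\end{equation}

\begin{lemm}
There are contractions $V,V'$ with values in $K$ such that, for all $F\in L^2((0,\infty),\mathcal U\oplus K^d)$ and $g\in L^2((0,\infty),\mathcal H)$,
\begin{equation}
\label{eq:polar}
\int_0^\infty T(s)\bB F(s)\,ds=\Pg^{1/2}VF,\qquad\int_0^\infty T(s)^*C^*g(s)\,ds=\Og^{1/2}V'g .
\end{equation}
Moreover, for $\xi\in K$,
\begin{equation}
\label{eq:free}
\norm{\bC T(\cdot)\Pg^{1/2}\xi}_{L^2}\le\sigma\norm\xi,\qquad\norm{\bB^*T(\cdot)^*\Og^{1/2}\xi}_{L^2}\le\sigma\norm\xi .
\end{equation}
\end{lemm}

\begin{proof}
Every bounded operator $Z$ is the product of $(ZZ^*)^{1/2}$ and a partial isometry. Apply this to $F\mapsto\int T\bB F$ and to $F\mapsto\int T^*\bC^*F$, use \eqref{eq:lingram}, and restrict the second map to $F=(g,0)$. This gives \eqref{eq:polar}. By \eqref{eq:lingram}, the left-hand sides in \eqref{eq:free} equal $\norm{\Og^{1/2}\Pg^{1/2}\xi}$ and $\norm{\Pg^{1/2}\Og^{1/2}\xi}$.
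\end{proof}

The delayed terms can now be absorbed into the input.

\begin{lemm}[Enlarged input]
\label{lemm:lift}
Let $w=0$ and $f=0$, and allow $\Lambda=\infty$. There is $U=(u,U')\in L^2((0,\infty),\mathcal U\oplus K^d)$ such that the solution of \eqref{eq:sys} satisfies
\begin{equation}
\label{eq:lift}
x(t)=\int_0^tT(t-s)\bB U(s)\,ds,\qquad\bB(0,U')=\sum_iv_iN_iD_ix,
\end{equation}
and, for $0\le t\le\infty$,
\begin{equation}
\label{eq:Ubound}
\norm U_{L^2(0,t)}^2\le e^{E(t)}\norm u_{L^2}^2,\qquad\norm{U'}_{L^2(0,t)}^2\le(e^{E(t)}-1)\norm u_{L^2}^2 .
\end{equation}
\end{lemm}

\begin{proof}
For $U\in L^2$ put $\xi_U(t):=V[U(t-\cdot)]$. This function is continuous, vanishes for $t\le0$, and satisfies $\norm{\xi_U(t)}\le\norm U_{L^2(0,t)}$. By \eqref{eq:polar},
\[
\Pg^{1/2}\xi_U(t)=\int_0^tT(t-s)\bB U(s)\,ds .
\]
Let $\mathcal FU:=(0,v_1D_1\xi_U,\dots,v_dD_d\xi_U)$. From \eqref{eq:D1} we get
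\begin{equation}
\label{eq:F}
\norm{\mathcal FU}_{L^2(0,t)}^2\le\int_0^t|v(s)|^2\norm U_{L^2(0,s)}^2\,ds ,
\end{equation}
and by iteration $\norm{\mathcal F^n}^2\le E^n/n!$. Hence $U:=\sum_{n\ge0}\mathcal F^n(u,0)$ converges and solves $U=(u,0)+\mathcal FU$. Since $\bB\mathcal FU=\sum_iv_iN_iD_i\Pg^{1/2}\xi_U$, the function $\Pg^{1/2}\xi_U$ satisfies \eqref{eq:mild} and so equals $x$. This proves \eqref{eq:lift}.

The functions $(u,0)$ and $\mathcal FU=(0,U')$ are pointwise orthogonal. By \eqref{eq:F}, the function $a(t):=\norm U_{L^2(0,t)}^2$ thus satisfies $a(t)\le\norm u_{L^2}^2+\int_0^t|v|^2a$. Gronwall's inequality gives the first bound in \eqref{eq:Ubound}. Inserting it into \eqref{eq:F} gives the second.
\end{proof}

\subsection{Initial states and histories}
For matrices and without delay, the next estimate is essentially \cite[Proposition 3.2]{RP}. The delay is handled by the usual Lyapunov--Krasovskii cancellation.

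\begin{lemm}
\label{lemm:init}
If $u=0$ and $\Lambda<\infty$, then $\norm y_{L^2}^2\le e^{\Lambda E}(\norm H^2|w|^2+\eta^2)$.
\end{lemm}

\begin{proof}
Let $x(t)=T(t)x_0+\int_0^tT(t-s)F(s)\,ds$ with $F$ locally integrable. Then
\begin{equation}
\label{eq:energy}
\norm{\Og^{1/2}x(t)}^2+\int_0^t\norm{\bC x}^2\,ds=\norm{\Og^{1/2}x_0}^2+2\operatorname{Re}\int_0^t\langle\Og x,F\rangle\,ds .
\end{equation}
For $x_0\in D(A)$ and $F\in C^1$ this follows by differentiation, because \eqref{eq:lingram} implies $2\operatorname{Re}\langle\Og z,Az\rangle=-\norm{\bC z}^2$ on $D(A)$. The general case follows by density.

We take $x_0=\Bin w$ and $F=\sum_iv_iN_iD_ix$, for which
\[
2|\langle\Og x,F\rangle|\le\Lambda|v|^2\norm{\Og^{1/2}x}^2+\Lambda^{-1}\sum_i\norm{D_i\Og^{1/2}N_ix}^2 .
\]
By \eqref{eq:D2}, the integral of the last term over $(0,t)$ is at most
\[
\eta^2+\sum_i\int_0^t\norm{\Og^{1/2}N_ix}^2\,ds=\eta^2+\int_0^t\big(\norm{\bC x}^2-\norm y^2\big)\,ds .
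\]
By \eqref{eq:energy} and \eqref{eq:sigma}, the function $a(t):=\norm{\Og^{1/2}x(t)}^2+\norm y_{L^2(0,t)}^2$ therefore satisfies $a(t)\le\norm H^2|w|^2+\eta^2+\Lambda\int_0^t|v|^2a$. Gronwall's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}
\label{sec:proof1}

In this section $\Lambda<\infty$, and we write
\[
L:=\lceil\log_4\Lambda\rceil,\qquad\kappa:=\sqrt{3/2}\,(3+L).
\]
The number $\sigma$ measures the effect of inputs before a given time on outputs after that time. To recover a whole trajectory one needs cuts at infinitely many scales, and for a linear output each scale may cost a multiple of $\sigma$. When the state is paired with an adjoint state through $N_i$, however, one factor can be estimated in $L^2$ and the other uniformly in time. The uniform estimate decays geometrically with the scale, which makes the costs summable.

\begin{prop}[Bilinear estimate]
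\label{prop:bil}
Let $U\in L^2((0,\infty),\mathcal U\oplus K^d)$ and $g\in L^2((0,\infty),\mathcal H)$. For $t\ge0$ put
\[
x(t):=\int_0^tT(t-s)\bB U(s)\,ds,\qquad p(t):=\int_t^\infty T(s-t)^*C^*g(s)\,ds,
\]
and let $x(t):=0$ for $t<0$. Then
\[
\Big(\sum_i\int_0^\infty|\langle N_i(D_ix)(t),p(t)\rangle|^2\,dt\Big)^{1/2}\le\kappa\,\sigma\,\norm U_{L^2}\norm g_{L^2}.
\]
\end{prop}

\begin{proof}
We may assume $\norm U_{L^2}=\norm g_{L^2}=1$.

\emph{Step 1: Localization.} Choose nested partitions $\mathcal I_k$, $k\ge0$, of $[0,\infty)$ into $4^k$ intervals $[a,b)$ with $\int_a^b\norm U^2=4^{-k}$. The last interval has $b=\infty$. Choose partitions $\mathcal J_l$ in the same way for $g$. Define
\begin{align*}
x_k(t)&:=\int_a^tT(t-s)\bB U(s)\,ds&&\text{for }t\in[a,b)\in\mathcal I_k,\\
p_l(t)&:=\int_t^bT(s-t)^*C^*g(s)\,ds&&\text{for }t\in[a,b)\in\mathcal J_l,
\end{align*}
and $x_k(t):=0$ for $t<0$. Then $x_0=x$ and $p_0=p$. By \eqref{eq:polar}, for all $t$ and all $z\in K$,
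\begin{equation}
\label{eq:sup}
|\langle x_k(t),z\rangle|\le2^{-k}\norm{\Pg^{1/2}z},\qquad|\langle z,p_l(t)\rangle|\le2^{-l}\norm{\Og^{1/2}z}.
\end{equation}

\emph{Step 2: Consecutive scales.} Let $[a_j,a_{j+1})$, $j=0,1,2,3$, be the intervals of $\mathcal I_{k+1}$ that make up one interval of $\mathcal I_k$. For $t\in[a_j,a_{j+1})$,
\[
x_k(t)-x_{k+1}(t)=T(t-a_j)\int_{a_0}^{a_j}T(a_j-s)\bB U(s)\,ds=T(t-a_j)\Pg^{1/2}\xi_j,
\]
where $\norm{\xi_j}^2\le j\,4^{-k-1}$ by \eqref{eq:polar}. With the same notation for $\mathcal J_l$, the difference $p_l-p_{l+1}$ vanishes on the last subinterval. On the other three it equals $T(a_{j+1}-t)^*\Og^{1/2}\xi_j'$ with $\norm{\xi_j'}^2\le(3-j)4^{-l-1}$. We apply \eqref{eq:free} on every subinterval and sum. Since $4^k(0+1+2+3)4^{-k-1}=3/2$, the result is
\begin{equation}
\label{eq:incr}
\norm{\bC(x_k-x_{k+1})}_{L^2}\le\sqrt{3/2}\,\sigma,\qquad\norm{\bB^*(p_l-p_{l+1})}_{L^2}\le\sqrt{3/2}\,\sigma .
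\end{equation}

\emph{Step 3: Pairing.} Let $\beta_{k,l}(t)\in\mathbb C^d$ have the components $\langle N_i(D_ix_k)(t),p_l(t)\rangle$. By the first part of \eqref{eq:sup}, and because $\mu_{i,t}$ has total variation at most one,
\[
|\langle N_i(D_ix_k)(t),(p_l-p_{l+1})(t)\rangle|\le2^{-k}\norm{\Pg^{1/2}N_i^*(p_l-p_{l+1})(t)} .
\]
By the second part of \eqref{eq:sup},
\[
|\langle N_i(D_i(x_k-x_{k+1}))(t),p_l(t)\rangle|\le2^{-l}\norm{(D_i\Og^{1/2}N_i(x_k-x_{k+1}))(t)} .
\]
The operators $\Pg^{1/2}N_i^*$ are components of $\bB^*$, and the $\Og^{1/2}N_i$ are components of $\bC$. We square, sum over $i$ and integrate. Using \eqref{eq:incr}, \eqref{eq:D2} and $\sqrt\Lambda\le2^L$, we find
\begin{equation}
\label{eq:steps}
\norm{\beta_{k,l}-\beta_{k,l+1}}_{L^2}\le\sqrt{3/2}\,\sigma\,2^{-k},\qquad
\norm{\beta_{k,l}-\beta_{k+1,l}}_{L^2}\le\sqrt{3/2}\,\sigma\,2^{L-l}.
\end{equation}

\emph{Step 4: Summation.} We move from $(0,0)$ to $(0,L)$ in $L$ steps, and then follow the staircase
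\[
(k,L+k)\to(k,L+k+1)\to(k+1,L+k+1),\qquad k=0,1,2,\dots
\]
For every $n$, \eqref{eq:steps} gives
\[
\norm{\beta_{0,0}-\beta_{n,L+n}}_{L^2}\le\sqrt{3/2}\,\sigma\Big(L+\sum_{k\ge0}(2^{-k}+2^{-k-1})\Big)=\kappa\sigma .
\]
By \eqref{eq:sup} and \eqref{eq:D1}, $\beta_{n,L+n}\to0$ pointwise. Fatou's lemma yields $\norm{\beta_{0,0}}_{L^2}\le\kappa\sigma$.
\end{proof}

Let $x$ and $U$ be as in the proposition, and let $\nu\in L^2((0,\infty),\mathbb R^d)$ be arbitrary. Then
\begin{equation}
\label{eq:dual}
\Big\lVert\,t\mapsto C\int_0^tT(t-s)\sum_i\nu_i(s)N_i(D_ix)(s)\,ds\,\Big\rVert_{L^2}\le\kappa\sigma\norm\nu_{L^2}\norm U_{L^2}.
\end{equation}
Indeed, by Fubini's theorem the inner product of this function with a compactly supported $g\in L^2$ is $\sum_i\int_0^\infty\nu_i\langle N_iD_ix,p\rangle\,ds$, and the Cauchy--Schwarz inequality applies.

\begin{proof}[Proof of Theorem \ref{theo:main}]
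By linearity and Lemma \ref{lemm:init}, it suffices to prove \eqref{eq:main} for $w=0$, $f=0$ and $\norm u_{L^2}=1$. We may also assume $E>0$. Let $U=(u,U')$ be given by Lemma \ref{lemm:lift}. Then $y-Gu=Cz$, where
\[
z(t):=\int_0^tT(t-s)\bB(0,U'(s))\,ds=\int_0^tT(t-s)\sum_iv_i(s)N_i(D_ix)(s)\,ds .
\]
Put $n:=\lceil E\rceil$ and $\delta:=E/n\le1$, and choose $0=t_0<\dots<t_n=\infty$ with $E(t_j)=j\delta$. For $t\in I_j:=[t_{j-1},t_j)$,
\[
Cz(t)=CT(t-t_{j-1})z(t_{j-1})+C\int_{t_{j-1}}^tT(t-s)\sum_iv_i(s)N_i(D_ix)(s)\,ds .
\]
By \eqref{eq:polar} and \eqref{eq:Ubound}, $z(t_{j-1})=\Pg^{1/2}\xi$ with $\norm\xi^2\le e^{(j-1)\delta}-1$, so \eqref{eq:free} bounds the first term. On $I_j$ the second term depends only on the values of $U$ before $t_j$. We bound it by \eqref{eq:dual}, applied to $\nu=\ind_{I_j}v$ and $\ind_{(0,t_j)}U$. Together with \eqref{eq:Ubound} this gives
\begin{equation}
\label{eq:Ij}
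\norm{Cz}_{L^2(I_j)}\le\sigma\sqrt{e^{(j-1)\delta}-1}+\kappa\sigma\sqrt{\delta e^{j\delta}} .
\end{equation}
The first term vanishes if $n=1$, and $\delta>1/2$ if $n\ge2$. Hence
\[
\sum_{j=1}^n(e^{(j-1)\delta}-1)\le\frac{e^E-1}{\sqrt e-1},\qquad
\sum_{j=1}^n\delta e^{j\delta}=\frac{\delta\,(e^E-1)}{1-e^{-\delta}}\le\frac{e^E-1}{1-e^{-1}} .
\]
We have $(\sqrt e-1)^{-1/2}<1.25$ and $\sqrt{3/2}\,(1-e^{-1})^{-1/2}<1.55$. Taking the $\ell^2$ norm of \eqref{eq:Ij} over $j$ and using \eqref{eq:sigma}, we arrive at
\[
\norm{y-Gu}_{L^2}\le\big(1.25+1.55(3+L)\big)\,\sigma\sqrt{e^E-1}\le(6+2L)\norm H\sqrt{e^E-1}.
\]
This proves \eqref{eq:main} and the upper bound in \eqref{eq:gain}.

For the lower bound, replace $u$ by $u(\cdot-t_*)$, which changes neither $\norm u_{L^2}$ nor $\norm{Gu}_{L^2}$. The solution now vanishes up to time $t_*$, so it is unchanged if $v$ is replaced by $\ind_{(t_*,\infty)}v$. The energy of this control tends to zero as $t_*\to\infty$. By \eqref{eq:main}, the norm of the output tends to $\norm{Gu}_{L^2}$.
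\end{proof}

Linear delay equations correspond to constant $v$. In \cite[Corollary 5.1]{BR} they are treated on intervals $(0,T_0)$ with $\sqrt{T_0}\,M\norm N<\sqrt{2\omega}$. The following bound holds on every bounded interval, with one Hankel operator for all $T_0$, and it improves as the delay grows.

\begin{corr}
Consider two equations $x'(t)=Ax(t)+Nx(t-\tau)+Bu(t)$, $y=Cx$, with the same $\tau>0$ and zero initial data, that satisfy Assumption \ref{ass:gram}. Let $\lambda\in(0,1)$ solve $\lambda e^{\lambda\tau}=1$. Then for all $T_0>0$,
\[
\norm{\Delta(y)}_{L^2(0,T_0)}\le\Big(\norm{\Delta(G)}+4\sqrt{T_0}\,e^{\lambda T_0/2}\norm{\Delta(H)}\Big)\norm u_{L^2}.
\]
\end{corr}

\begin{proof}
Apply Lemma \ref{lemm:lift} to the error system with $v=\ind_{(0,T_0)}$. In its proof we now have $(D\xi_U)(s)=\xi_U(s-\tau)$. So $a(t)=\norm U^2_{L^2(0,t)}$, extended by zero to $t<0$, satisfies $a(t)\le\norm u_{L^2}^2+\int_0^ta(s-\tau)\,ds$. The function $e^{\lambda t}\norm u_{L^2}^2$ satisfies this with equality. Induction over intervals of length $\tau$ gives $a(t)\le e^{\lambda t}\norm u_{L^2}^2$. Now use \eqref{eq:dual} for $\nu=v$ and $\ind_{(0,T_0)}U$, noting that $\kappa=3\sqrt{3/2}<4$.
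\end{proof}

\section{Proof of Theorem \ref{theo:trace}}
\label{sec:proof2}

Lemma \ref{lemm:lift} reduces the theorem to the linear estimate of Glover, Curtain and Partington \cite{GCP}. Since the enlarged input space may be infinite-dimensional, we include the argument.

\begin{proof}[Proof of Theorem \ref{theo:trace}]
Fix unit vectors $a\in\mathcal U\oplus K^d$ and $b\in\mathcal H$, and let $\phi(t):=\langle CT(t)\bB a,b\rangle$. Let $\Gamma_\phi$ be the operator on $L^2(0,\infty)$ with kernel $\phi(t+s)$. By \eqref{eq:polar},
\[
\langle\Gamma_\phi F_1,F_2\rangle=\langle\Og^{1/2}\Pg^{1/2}V(F_1a),V'(F_2b)\rangle ,
\]
so $\norm{\Gamma_\phi}_{\TC}\le\norm H_{\TC}$ by \eqref{eq:sigma}. The functions $e_n:=\varepsilon^{-1/2}\ind_{[n\varepsilon,(n+1)\varepsilon)}$ are orthonormal. As $\phi$ is continuous, $\langle\Gamma_\phi e_n,e_n\rangle=\varepsilon(\phi(2n\varepsilon)+o(1))$ as $\varepsilon\to0$, uniformly for bounded $n\varepsilon$. Passing to the limit in the Riemann sums gives $\frac12\norm\phi_{L^1}\le\norm{\Gamma_\phi}_{\TC}$.

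Since $a$ and $b$ were arbitrary, the Fourier transform of $CT(\cdot)\bB$ has norm at most $2\norm H_{\TC}$ at every frequency. For zero initial data, Plancherel's theorem and Lemma \ref{lemm:lift} yield
\[
\norm y_{L^2}\le2\norm H_{\TC}\norm U_{L^2}\le2e^{E/2}\norm H_{\TC}\norm u_{L^2}.
\]
General initial data are covered by linearity and Lemma \ref{lemm:init}.
\end{proof}

\section{Examples}
\label{sec:ex}

We finish with the proof of Theorem \ref{theo:sharp}. Both examples are built from a transport line. For $\ell\ge0$ and $\varepsilon>0$, let $S(t)$ be the nilpotent left shift on $K_0:=L^2(0,\ell+2\varepsilon)$, with generator $A_0$, and let
\[
B_0u:=\varepsilon^{-1}\ind_{(\ell+\varepsilon,\ell+2\varepsilon)}\,u,\qquad C_0\varphi:=\varepsilon^{-1}\int_0^\varepsilon\varphi(s)\,ds .
\]
The impulse response $q(t):=C_0S(t)B_0$ is a probability density, supported in $[\ell,\ell+2\varepsilon]$ and bounded by $1/\varepsilon$. As above, $\Gamma_\phi$ is the operator with kernel $\phi(t+s)$. Young's inequality gives $\norm{\Gamma_\phi}\le\norm\phi_{L^1}$.

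\smallsection{Example: An amplifying transport line}
This example proves part (i). On $K_0\oplus K_0$ let
\begin{gather*}
T(t):=e^{-t/2}\big(S(t)\oplus S(t)\big),\qquad N(\varphi_1,\varphi_2):=(0,\varphi_1+\varphi_2),\\
Bu:=(B_0u,0),\qquad C(\varphi_1,\varphi_2):=C_0\varphi_2 .
\end{gather*}
The operator $N$ commutes with $T(t)$ and satisfies $N^2=N$. Moreover $CT(t)B=0$, so $G=0$, and $CT(t)NB=e^{-t/2}q(t)$. The norms of $\Og_n$ and $\Pg_n$ are at most a constant times $\int_0^{\ell+2\varepsilon}t^n/n!\,dt$, so Assumption \ref{ass:gram} holds.

The block of $H$ from $L^2((0,\infty)^{n+1})$ to $L^2((0,\infty)^{m+1})$ vanishes for $m=n=0$. Otherwise it has the kernel $e^{-(a+b)/2}q(a+b)$, where $a$ and $b$ are the sums of the output and the input variables. Disintegrate Lebesgue measure on $(0,\infty)^{m+1}$ with respect to $a$. The fibre over $a$ has mass $a^m/m!$. For elements $F,F'$ of the orthogonal sum of these spaces, let $\alpha(b)$ and $\alpha'(a)$ be their norms on the union of the fibres over $b$ and over $a$, respectively. Then $\norm\alpha_{L^2}=\norm F$ and $\norm{\alpha'}_{L^2}=\norm{F'}$. Since
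\[
\sum_{(m,n)\ne(0,0)}\frac{a^mb^n}{m!\,n!}=e^{a+b}-1,
\]
the Cauchy--Schwarz inequality on the fibres gives
\[
|\langle HF,F'\rangle|\le\int_0^\infty\!\!\int_0^\infty q(a+b)\sqrt{1-e^{-(a+b)}}\,\alpha(b)\alpha'(a)\,da\,db .
\]
Therefore $\norm H\le\sqrt{1-e^{-E}}$ whenever $\ell+2\varepsilon\le E$.

First let $\tau=0$. Using $N^2=N$, we can solve the equation explicitly:
\[
y(t)=\int_0^tq(t-s)e^{-(t-s)/2}\Big(e^{\int_s^tv}-1\Big)u(s)\,ds .
\]
Take $0<\ell<E$, $4\varepsilon<E-\ell$, $v=\ind_{(0,E)}$ and $u=\ind_{(0,(E-\ell)/2)}$. Wherever the integrand is non-zero we have $t<E$ and $\int_s^tv=t-s\ge\ell$. Thus $y\ge2\sinh(\ell/2)\,q*u$, and $\norm{q*u}_{L^2}\to\norm u_{L^2}$ as $\varepsilon\to0$. Note that
\[
2\sinh(E/2)=\sqrt{e^E-1}\,\sqrt{1-e^{-E}} .
\]
Given $\theta<1$, we choose $\ell$ close to $E$ and then $\varepsilon$ small, and obtain
\begin{equation}
\label{eq:lower}
\norm y_{L^2(0,E)}>\theta\sqrt{e^E-1}\,\norm H\norm u_{L^2}.
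\end{equation}

Now let $\tau>0$. The undelayed solution, extended by zero, is continuous on $\mathbb R$. By Gronwall's inequality, the solution with a constant delay $\tau_0$ converges to it uniformly on $[0,E]$ as $\tau_0\to0$. So \eqref{eq:lower} holds for some delay $\tau_0>0$. With $\lambda:=\tau_0/\tau$, replace
\[
(A,N,B,C)\ \text{ by }\ (\lambda A,\sqrt\lambda N,\sqrt\lambda B,\sqrt\lambda C),\qquad(u,v,y)\ \text{ by }\ \sqrt\lambda\,(u,v,y)(\lambda\,\cdot).
\]
The function $x(\lambda\,\cdot)$ solves the new system with delay $\tau$. The Gramians, and hence $\norm H$, are unchanged, as are the $L^2$ norms of $u,v,y$. This proves (i). \qed

\smallsection{Example: A slowly read transport line}
This example proves part (ii). For $\Lambda<4$ the claim follows from (i), so let $m:=\lfloor\log_4\Lambda\rfloor\ge1$. Put $\delta:=\min\{E,1\}$, $\ell:=E-\delta$, $\varepsilon:=1$ and $\lambda_j:=4^{-j}$. On $K_0\oplus\mathbb C^m$ consider
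\begin{align*}
\varphi'(t)&=(A_0-\tfrac12)\varphi(t)+v_1(t)\varphi(t)+B_0u(t),\\
z_j'(t)&=-\lambda_jz_j(t)+\lambda_jv_2(t)\,C_0\varphi(t/\Lambda),\qquad y=z_1+\dots+z_m .
\end{align*}
The delays are $\tau_1=0$ and $\tau_2(t)=(1-1/\Lambda)t$, and $G=0$.

Let $P_1,O_1$ be the ordinary Gramians of $(A_0,B_0,C_0)$. Let $P_2,O_2$ be those of the linear system formed by the $z_j$, whose impulse response is
\[
\psi(t):=\sum_{j=1}^m\lambda_je^{-\lambda_jt}.
\]
All $\Pg_n$ and $\Og_n$ are block diagonal. The upper block of $\Pg_n$ is
\[
X_n=\int_0^\infty e^{-t}\frac{t^n}{n!}S(t)B_0B_0^*S(t)^*\,dt .
\]
The lower block of $\Pg_0$ vanishes, and that of $\Pg_{n+1}$ is $(C_0X_nC_0^*)P_2$. Summing over $n$, and arguing in the same way for $\Og$, we get
\[
\Pg=P_1\oplus\norm q_{L^2}^2P_2,\qquad\Og=\norm\psi_{L^2}^2O_1\oplus O_2 .
\]
So Assumption \ref{ass:gram} holds, and $\norm H=\max\{\norm\psi_{L^2}\norm{\Gamma_q},\norm q_{L^2}\norm{\Gamma_\psi}\}$. Here $\norm{\Gamma_q}\le1$, $\norm q_{L^2}\le1$ and $\norm\psi_{L^2}\le\sum_j\sqrt{\lambda_j/2}\le1$. Furthermore,
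\[
0\le\psi(t)\le\frac43\sum_{j=1}^m\int_{\lambda_j/4}^{\lambda_j}e^{-\lambda t}\,d\lambda\le\frac4{3t}.
\]
By Hilbert's inequality, the kernel $1/(t+s)$ defines an operator of norm $\pi$ on $L^2(0,\infty)$. Hence $\norm{\Gamma_\psi}\le4\pi/3$ and $\norm H\le4\pi/3$.

Choose
\[
u=\ind_{(0,4)},\qquad v_1=\ind_{(0,\ell)},\qquad v_2=\sqrt{\delta/(2\Lambda)}\;\ind_{(\Lambda(\ell+2),\Lambda(\ell+4))},
\]
so that $\norm v_{L^2}^2=E$ and $\norm u_{L^2}=2$. For $t\in[\ell+2,\ell+4]$, the density $s\mapsto q(t-s)$ is supported in $[0,4]$. On its support, $t-s\le\ell+2$ and $\int_s^tv_1\ge\ell-4$. Therefore
\[
C_0\varphi(t)=\int_0^4q(t-s)\,e^{-(t-s)/2+\int_s^tv_1}\,ds\ge e^{\ell/2-5}.
\]
Since $\lambda_j\Lambda\ge1$ for $j\le m$, it follows for $t\in(\Lambda(\ell+3),\Lambda(\ell+4))$ that
\[
y(t)\ge e^{\ell/2-5}\sqrt{\delta/(2\Lambda)}\int_0^\Lambda\psi(s)\,ds\ge e^{\ell/2-5}\sqrt{\delta/(2\Lambda)}\,(1-e^{-1})\,m .
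\]
This interval has length $\Lambda$, so $\norm y_{L^2}\ge c_0\,m\sqrt{\delta e^\ell}$ with an absolute constant $c_0>0$. Finally, $\delta e^\ell\ge(e^E-1)/e$ and $1+\log\Lambda\le4m$. This proves (ii). \qed

\begin{rem}
The linear system with impulse response $\psi$ has $\norm G=\norm\psi_{L^1}=m$ and $\norm H\le4\pi/3$. Hence the term $\norm{\Delta(G)}$ in \eqref{eq:gain} and \eqref{eq:compare} cannot be replaced by a constant multiple of $\norm{\Delta(H)}$.
\end{rem}

\end{document}
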